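# Robust Utility Design When Stubborn Agents Are Confined to Admissible Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stubborn agent holds a fixed action, is counted by the other agents, and contributes nothing. If $m$ such agents may occupy arbitrary resources, no local utility rule guarantees more than $1/(m+1)$ of the optimal welfare in covering games. We ask what is achievable when stubborn agents are broken copies of working ones. For monotone submodular welfare, with at most $\tau$ stubborn agents per working agent of the same type, an explicit utility design guarantees a fraction $1-e^{-s}$ of the optimum at every equilibrium, where $s+\tau(e^s-1)=1$. In covering games with $n$ working agents, $\tau n$ stubborn agents and a single action set, no common local rule improves on this by more than $3/(2n)$. For common local rules in covering games, we also find the exact trade-off between nominal and robust guarantees. Finally, we allow arbitrary action sets and let each agent become stubborn independently with probability $p$, at an adversarially chosen action of its own. One design, independent of $p$, then secures in expectation a fraction of order $1-p$ of the expected optimum, and its guarantee tends to $1-1/e$ as $p\to0$.

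**Keywords** Price of anarchy · Utility design · Stubborn agents · Submodular welfare · Covering games

## 1 Introduction

A large team of agents can be coordinated by giving each member a utility function and letting the team settle at an equilibrium. For submodular objectives, natural utilities secure half of the optimal welfare [15]. Carefully chosen ones secure $1-1/e$ in covering games [5], and optimal local rules for other resource allocation problems can be found by linear programming [2, 10]. A large team, however, will usually have some broken members.

Ferguson and Marden [3] model broken members as *stubborn agents*, which occupy resources without serving them. They determine the best guarantee for covering games with $m$ stubborn agents, and it decays like $1/m$. A small example shows why. Let $m+1$ working agents each choose between one shared resource and a private resource, all of value one, and let every stubborn agent occupy all the private resources. If the working agents crowd onto the shared resource, both of their options show a count of $m+1$. This is an equilibrium under every local rule, and it achieves $1/(m+1)$ of the optimum.

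In this example each stubborn agent occupies $m+1$ resources, while a working agent can occupy only one. A sensor does not gain range by breaking. We therefore ask: *how robust can a utility design be if stubborn agents can only hold actions that a working agent could take?*

Earlier work does not appear to treat this question. With $k$ agents that are denied observations, the guarantees of [6] are again of order $1/k$, and [7, 14] study design under related communication failures. The Byzantine-resilient welfare bounds for valid utility games [1] and auctions [8] count the welfare produced by the Byzantine agents, whereas ours produce none. In [13], one stubborn player is shown to defeat welfare-maximizing uncoupled learning.

We borrow several tools. Our utilities are the marginals of the potentials that Filmus and Ward [4] designed for local search, with their curvature parameter now set by the share of stubborn agents. Without stubborn agents, Theorem 1 reduces to their locality bound. Deviations that imitate another player appear in the analysis of Hotelling games in [1], and deviations drawn from an independent copy of the game appear in [12]. Our worst-case games label resources by their users, as in [3, 10].

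We find that the guarantee is governed by the *fraction* of stubborn agents. Section 3.1 gives a closed-form guarantee for every monotone submodular welfare function. With 100 identical agents of which 10 are stubborn, it exceeds $0.57$, compared with at most $1/11$ in the model of [3]. Section 3.2 treats arbitrary action sets when the stubborn agents are selected at random. Section 4.1 shows that the closed form is asymptotically optimal among common local rules, already in covering games. Section 4.2 gives the Pareto frontier between nominal and robust performance in those games.

## 2 Preliminaries

Each working agent $i\in N=\{1,\dots,n\}$ selects an action $a_i$ from a finite set $\mathcal A_i$. Each of $m$ stubborn agents holds a fixed action $b_k$. We regard $a=(a_i)$ and $b=(b_k)$ as multisets of actions and write $+$ for multiset union. Sums over multisets count multiplicity.

The welfare $W$ is defined on finite multisets of actions, with $W(\emptyset)=0$. Write $W(A\mid C)=W(A+C)-W(C)$. Throughout, $W$ is *monotone submodular*, meaning that for every action $y$,

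$$W(y\mid A)\ \ge\ W(y\mid C)\ \ge\ 0\qquad\text{whenever } A\subseteq C. \tag{1}$$

In a *resource allocation game*, actions are sets of resources and $W(A)=\sum_r w_r(|A|_r)$, where $|A|_r$ counts the actions in $A$ that contain $r$. Condition (1) holds if every $w_r$ is nondecreasing and concave with $w_r(0)=0$. In a *covering game*, $w_r(j)=v_r\min\{j,1\}$ with $v_r\ge0$.

As in [3], the system receives only $W(a)$, and working agents cannot recognize stubborn ones. The utility $U_i(a;b)$ therefore depends only on $a_i$ and $a+b$. In covering games, a *common local rule* is a function $f:\{1,2,\dots\}\to\mathbb R_{\ge0}$ that defines

$$U_i(a;b)=\sum_{r\in a_i}v_r\,f(|a|_r+|b|_r). \tag{2}$$

An *equilibrium* is a pure Nash equilibrium among the working agents. The *price of anarchy* (PoA) of a class of games is the infimum of $W(a)/W(a^{\rm opt})$ over its games and their equilibria $a$. Here $a^{\rm opt}$ maximizes $W$ over the working agents' joint actions.

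**Definition 1** The stubborn agents are *$\tau$-confined* if there are weights $\lambda_{ik}\ge0$, positive only when $b_k\in\mathcal A_i$, such that

$$\sum_i\lambda_{ik}=1\ \text{ for every }k,\qquad \sum_k\lambda_{ik}\le\tau\ \text{ for every }i .$$

The main example is a fleet made up of several types of agent. Agents of one type, stubborn or not, choose from the same action set. If each type has at most $\tau$ stubborn agents per working agent, uniform weights within types satisfy the definition. A game with a single type is called *symmetric*, and it is $(m/n)$-confined.

## 3 Robust Utility Design

Let $A[t]$ be the random multiset that keeps each member of $A$ independently with probability $t$. For $s\in(0,1]$, define

$$U_i^s(a;b)=\int_0^1\omega_s(t)\;\mathbb E\,W\big(a_i\mid (a_{-i}+b)[t]\big)\,dt,\qquad \omega_s(t)=\frac{se^{st}}{e^s-1}. \tag{3}$$

The Filmus–Ward function $\int_0^1\omega_s(t)\,t^{-1}\,\mathbb E\,W((a+b)[t])\,dt$ is an exact potential for these utilities, so equilibria exist. In resource allocation games, (3) is a sum of terms that each depend only on $w_r$ and the count at $r$. It is thus a local design in the sense of [3]. In covering games it is the rule

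$$f_s(j)=\frac{(j-1)!}{e^s-1}\sum_{k\ge j}\frac{s^{k-j+1}}{k!}.$$

The case $s=1$ is Gairing's rule [5]. As $s\to0$, (3) tends to the Shapley value [9] and $f_s(j)\to1/j$.

### 3.1 Confined Stubborn Agents

For $\tau\ge0$, define $s(\tau)\in(0,1]$ and $\rho(\tau)$ by

$$s(\tau)+\tau\big(e^{s(\tau)}-1\big)=1,\qquad \rho(\tau)=1-e^{-s(\tau)}. \tag{4}$$

**Theorem 1** *Let $W$ be monotone submodular, let the stubborn agents be $\tau$-confined, and use the utilities (3) with $s=s(\tau)$. Then every equilibrium $a$ satisfies*

$$W(a)\ \ge\ \rho(\tau)\,W(a^{\rm opt}).$$

*The same bound holds for the expected welfare of every coarse correlated equilibrium.*

Appendix A contains the proof. Its idea is that a working agent can always copy a stubborn one. If the stubborn agents were hiding much value, some working agent would gain by joining them.

For small $\tau$ we have $\rho(\tau)=(1-1/e)(1-\tau)+O(\tau^2)$, and for large $\tau$ we have $\rho(\tau)\sim1/\tau$. The theorem also applies when the working agents are failure-prone in the sense of [3], because $A\mapsto\mathbb E\,W(A[1-p])$ again satisfies (1).

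### 3.2 Agents That Become Stubborn at Random

When all action sets differ, a stubborn agent may hold an action that nobody can copy. A guarantee independent of the number of stubborn agents is still possible if chance decides who breaks.

In this model, $N$ is the whole population and the action sets are arbitrary. Each agent joins the defective set $D$ independently with probability $p$. After seeing $D$, an adversary chooses an action $b_i^D\in\mathcal A_i$ for every $i\in D$, and an equilibrium $a^D$ of the remaining agents. Let $o^D$ be an optimal joint action of the agents in $N\setminus D$.

**Theorem 2** *Let $W$ be monotone submodular and use the utilities (3) with $s=1$. For all action sets, all $p\in(0,1)$ and every adversary,*

$$\mathbb E\,W(a^D)\ \ge\ \max\Big\{\frac{1-p}{2e(e-1)},\ 1-\frac1e-4\sqrt p\Big\}\ \mathbb E\,W(o^D).$$

The proof is in Appendix B. The design does not use $p$, and the bound is uniform in the population size. We do not claim that its constants are optimal.

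## 4 Efficacy of Robust Design

### 4.1 Optimality in Covering

The guarantee of Theorem 1 is essentially the best available from a common local rule, even for identical agents and even if the rule is tailored to $n$ and $m$.

**Theorem 3** *For every $n\ge1$, $m\ge0$ and common local rule $f$, some symmetric covering game with $n$ working and $m$ stubborn agents has an equilibrium $a$ with*

$$\frac{W(a)}{W(a^{\rm opt})}\ \le\ \rho(m/n)+\frac{3}{2n}.$$

*Hence the optimal price of anarchy of common local rules over these games lies between $\rho(m/n)$ and $\rho(m/n)+3/(2n)$.*

The order $1-p$ in Theorem 2 is also correct.

**Proposition 1** *In the model of Sect. 3.2, no common local rule guarantees a ratio $\mathbb E\,W(a^D)/\mathbb E\,W(o^D)$ larger than $1-p$ over all covering games.*

Both statements are proved in Appendix C.

### 4.2 Performance Trade-off

A rule tuned for stubborn agents loses some efficiency when none are present. Let $\mathcal G_f^\tau$ be the class of covering games of all sizes with rule $f$ and $\tau$-confined stubborn agents. Then $\mathcal G_f^0$ is the nominal class.

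**Theorem 4** *Let $\tau>0$, $s=s(\tau)$, and $\frac1{e-1}\le c\le\frac{s}{e^s-1}$. Put $\sigma=c/(c+\tau)$ and*

$$\nu(c)=\sup_{J\ge1}\ \frac{1-c\,\sigma^J\sum_{j>J}1/j!}{\sum_{j=1}^J\sigma^j/j!}. \tag{5}$$

*Then, over common local rules,*

$$\max\Big\{\mathrm{PoA}(\mathcal G_f^\tau)\ :\ \mathrm{PoA}(\mathcal G_f^0)\ge\frac1{1+c}\Big\}=\frac1{1+\nu(c)}.$$

*The maximum is attained by a bounded solution of*

$$jf(j)=\min\big\{c+f(j+1),\ \sigma\big(\nu(c)+f(j+1)\big)\big\},\qquad j\ge1. \tag{6}$$

The proof is in Appendix D. This range of $c$ covers the whole frontier. At its left end, the nominal guarantee takes its best value $1-1/e$, and the robust guarantee is $\big(\frac e{e-1}+(e-1)\tau\big)^{-1}$. At its right end, the robust guarantee takes its best value $\rho(\tau)$. Table 1 lists both ends.

**Table 1** Endpoints of the frontier, rounded

| Stubborn fraction $\tau/(1+\tau)$ | 0.10 | 0.25 | 0.50 | 0.90 |
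|---|---|---|---|---|
| Best robust guarantee $\rho(\tau)$ | 0.573 | 0.492 | 0.358 | 0.091 |
| Best nominal guarantee, given robust guarantee $\rho(\tau)$ | 0.612 | 0.588 | 0.557 | 0.512 |
| Best robust guarantee, given nominal guarantee $1-1/e$ | 0.564 | 0.464 | 0.303 | 0.059 |

## 5 Conclusion

The $1/m$ barrier for stubborn agents needs two things at once: an adversary selects who breaks, and the broken agents hold actions that few working agents can take. For monotone submodular welfare, removing either condition gives a constant guarantee at any fixed fraction of stubborn agents below one. Under confinement, we found the optimal constant and the full trade-off for common local rules in covering games. The exact constant for random defects remains open, as does the possible benefit of utilities that are not of the form (2).

## Appendix A: Proof of Theorem 1

Adding the members of $A$ one at a time and using (1) gives

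$$\sum_{y\in A}W(y\mid C+A-y)\ \le\ W(A\mid C)\ \le\ \sum_{y\in A}W(y\mid C). \tag{A1}$$

Monotonicity also gives $W(A\mid C)\ge W(A)-W(C)$.

Fix $s\in(0,1]$ and write $\omega=\omega_s$ and

$$\Omega(t)=\int_t^1\omega=\frac{e^s-e^{st}}{e^s-1}.$$

Integrals without limits are over $[0,1]$. For $Y=a+b$, define

$$g(t)=\mathbb E\,W(Y[t]),\qquad \alpha(t)=\sum_{y\in a}\mathbb E\,W\big(y\mid (Y-y)[t]\big),\qquad \delta(t)=\sum_{y\in b}\mathbb E\,W\big(y\mid (Y-y)[t]\big).$$

The expectation defining $g$ is multilinear in the inclusion probabilities, so $g'=\alpha+\delta$. By (1), $\alpha$ and $\delta$ are nonnegative and nonincreasing. Finally, set

$$T=\sum_iU_i^s(a;b)=\int\omega\alpha,\qquad V(y)=\int\omega(t)\,\mathbb E\,W(y\mid Y[t])\,dt .$$

The following lemma does not assume confinement.

**Lemma 1** *Let $a$ be an equilibrium under (3), and let $o$ be any joint action of the working agents. Then*

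1. *$V(y)\le U_i^s(a;b)$ for every working agent $i$ and every $y\in\mathcal A_i$;*
2. *$T\le\int\alpha\le W(a)$;*
3. *$W(o)\le T+\int\Omega\,(\alpha+\delta)$.*

*Proof* By (1) and the equilibrium condition, $V(y)\le U_i^s(y,a_{-i};b)\le U_i^s(a;b)$. This is the first claim.

The density $\omega$ increases and $\alpha$ does not, so Chebyshev's integral inequality gives $T\le\int\alpha$. Deleting $b$ from $Y$ can only increase marginals, so $\alpha(t)\le\frac d{dt}\mathbb E\,W(a[t])$. Integrating proves the second claim.

By the first claim and (A1),

$$T\ge\sum_iV(o_i)\ge\int\omega(t)\,\mathbb E\,W(o\mid Y[t])\,dt\ge W(o)-\int\omega g .$$

Since $g(0)=0$, we have $\int\omega g=\int\Omega g'$, which proves the third claim. □

*Proof of Theorem 1* Let $s=s(\tau)$. Confinement and Lemma 1(1) give

$$\sum_kV(b_k)=\sum_{i,k}\lambda_{ik}V(b_k)\le\tau T .$$

Stubborn agent $k$ is absent from $Y[t]$ with probability $1-t$, so

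$$\mathbb E\,W(b_k\mid Y[t])\ge(1-t)\,\mathbb E\,W\big(b_k\mid(Y-b_k)[t]\big).$$

Therefore

$$\int(1-t)\,\omega(t)\,\delta(t)\,dt\le\tau T. \tag{A2}$$

Convexity gives $e^{s(1-t)}-1\le(1-t)(e^s-1)$, and hence

$$\Omega(t)\le(1-t)e^{st}=\frac{e^s-1}{s}(1-t)\,\omega(t).$$

By (A2) and (4),

$$\int\Omega\delta\le\frac{\tau(e^s-1)}sT=\frac{1-s}sT.$$

Substituting this into Lemma 1(3) and then using Lemma 1(2) yields

$$W(a^{\rm opt})\le\int\Big(\frac\omega s+\Omega\Big)\alpha=\frac{e^s}{e^s-1}\int\alpha\le\frac{W(a)}{\rho(\tau)} .$$

The equilibrium condition entered only through a nonnegative combination of deviations to the fixed actions $a_i^{\rm opt}$ and $b_k$. As in any smoothness argument [11], taking expectations extends the bound to coarse correlated equilibria. □

## Appendix B: Proof of Theorem 2

Let $s=1$ and $q=1-p$, and note that $\omega\ge1/(e-1)$. Now $Y=a^D+b^D$ is random, and $g,\alpha,\delta,T$ denote the averages over $D$ of the quantities in Appendix A. Write $\overline W=\mathbb E\,W(a^D)$ and $W^*=\mathbb E\,W(o^D)$. Lemma 1(2) gives $T\le\overline W$.

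A *deviation* is a random multiset $Z$ consisting of one action from $\mathcal A_i$ for each $i\notin D$. All thinnings below use fresh randomness. Set

$$M_Z(t)=\mathbb E\sum_{y\in Z}W(y\mid Y[t]).$$

This function is nonnegative and nonincreasing. Lemma 1(1) and (A1) give, for $t,u\in[0,1]$,

$$M_Z(1)\le\int\omega M_Z\le\overline W,\qquad \int M_Z\le(e-1)\overline W,\qquad \mathbb E\,W(Z[u]\mid Y[t])\le uM_Z(t). \tag{B1}$$

*Part 1: The Bound of Order $1-p$.* First take $Z=o^D$ and $u=1$. Then $M_Z(t)\ge W^*-g(t)$. Integrating over $[0,q/e]$ gives

$$(e-1)\overline W\ge\frac qe\big(W^*-g(q/e)\big). \tag{B2}$$

Next let $D'$ be an independent copy of $D$, and let $Y'$ be the resulting actions of the whole population. Let $Z$ consist of the actions in $Y'$ of the agents outside $D$. This is a deviation. Since $D$ is independent of $Y'$, the multiset $Z[u]$ is distributed as $Y'[qu]$. Thus $uM_Z(t)\ge g(qu)-g(t)$. Choosing $u=et/q$ for $t\le q/e$ gives

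$$(e-1)\overline W\ge\frac qe\int_0^{q/e}\frac{g(et)-g(t)}t\,dt=\frac qe\int_{q/e}^q\frac{g(t)}t\,dt\ge\frac qe\,g(q/e).$$

Adding (B2) proves $\overline W\ge qW^*/(2e(e-1))$.

*Part 2: The Bound for Small $p$.* Put $\varepsilon=\sqrt p$. We may assume $\varepsilon\le0.16$, since the claimed bound is otherwise negative. Let $\Delta=\int\delta$. Because $\omega+\Omega=e/(e-1)$ and $\Omega\le1$, Lemma 1 gives

$$W^*\le\frac e{e-1}\overline W+\Delta. \tag{B3}$$

It remains to bound $\Delta$.

For each $i\in N$, draw an action $\xi_i$ from the law of $b_i^D$ conditional on $i\in D$. Make these draws independent of each other and of $D$. Let $\Xi$ be the multiset of all the $\xi_i$, and let $\ell(u)=\mathbb E\,W(\Xi[u])$. Then

$$\ell'(u)=\sum_i\mathbb E\,W\big(\xi_i\mid(\Xi-\xi_i)[u]\big),$$

so $\ell$ is nondecreasing and concave with $\ell(0)=0$. Let $Z$ consist of the $\xi_i$ with $i\notin D$. Thin $Z$ and $\Xi$ with the same coins, so that $Z[u]\subseteq\Xi[u]$. Note that $\mathbb E\,W(Z[u])=\ell(qu)$.

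Fix $t\le1/2$. Give the members of $Y$ independent uniform marks in $[0,1]$, and realize $Y[t]$ as those with mark at most $t$. Let $C$ consist of the members of $b^D$ with marks in $(t,2t]$. The left inequality of (A1), together with (1), gives

$$t\,\delta(2t)\le\mathbb E\,W(C\mid Y[t]).$$

Adding $Z[u]$, then the rest of $\Xi[u]$, and then $C$ to $Y[t]$ shows that

$$W(C\mid Y[t])\le W(Z[u]\mid Y[t])+W\big(\Xi[u]-Z[u]\mid Z[u]\big)+W(C\mid\Xi[u]).$$

In expectation, the first term is at most $uM_Z(t)$ and the second equals $\ell(u)-\ell(qu)$. The third is at most

$$t\sum_i\mathbb E\Big[\mathbf 1_{i\in D}\,W\big(b_i^D\mid(\Xi-\xi_i)[u]\big)\Big]=tp\,\ell'(u),$$

where the equality uses the law of $\xi_i$ and independence. Hence

$$t\,\delta(2t)\le uM_Z(t)+\ell(u)-\ell(qu)+tp\,\ell'(u). \tag{B4}$$

Set $u=\varepsilon t$ and $L=\ell(\varepsilon/2)$, and observe that

$$\int_0^{1/2}\frac{\ell(\varepsilon t)-\ell(q\varepsilon t)}t\,dt=\int_{q\varepsilon/2}^{\varepsilon/2}\frac{\ell(u)}u\,du\le L\ln\frac1q\le\frac pqL .$$

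Dividing (B4) by $t$, integrating over $[0,1/2]$ and using (B1) gives

$$\frac\Delta2\le(e-1)\varepsilon\overline W+\Big(\frac pq+\varepsilon\Big)L .$$

By concavity, (B1), and $g(1)=\int(\alpha+\delta)\le\overline W+\Delta$,

$$qL\le\mathbb E\,W(Z[\varepsilon/2])\le g(1)+\frac\varepsilon2M_Z(1)\le1.08\,\overline W+\Delta .$$

For $\varepsilon\le0.16$ we have $\frac2q(\frac pq+\varepsilon)\le2.4\varepsilon\le0.384$. The last two displays therefore imply

$$0.616\,\Delta\le(3.44+2.4\cdot1.08)\,\varepsilon\overline W,$$

so $\Delta\le10\varepsilon\overline W$. By (B3),

$$\overline W\ge\frac{W^*}{\frac e{e-1}+10\varepsilon}\ge\Big(1-\frac1e-10\big(1-\tfrac1e\big)^2\varepsilon\Big)W^*\ge\Big(1-\frac1e-4\varepsilon\Big)W^*. \qquad\square$$

## Appendix C: Proofs of Theorem 3 and Proposition 1

We begin with a family of symmetric games. The rule $f$ need not be monotone, so we work with the nonincreasing majorant

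$$\varphi_n(j)=\max_{j\le k\le n}f(k),\qquad 1\le j\le n.$$

Terms with a zero coefficient are omitted below.

**Lemma 2** *Let $1\le J\le\min\{n,m+1\}$, and let $\theta_0,\dots,\theta_n,\eta\ge0$ be not all zero. Put $S=\sum_x\theta_x\,x\,\varphi_n(x)$, and suppose that*

$$S\ge\sum_{x=0}^n\theta_x\Big[\frac xn\varphi_n(x)+\Big(1-\frac xn\Big)\varphi_n(x+1)\Big]+\eta\,\varphi_n(J), \tag{C1}$$

$$\frac mnS\ge\eta\,(J-1)\,\varphi_n(J). \tag{C2}$$

*Then some symmetric covering game with $n$ working agents, $m$ stubborn agents and rule $f$ has an equilibrium with welfare ratio*

$$\frac{\sum_{x\ge1}\theta_x}{\eta+\sum_{x\ge0}\theta_x}.$$

*Proof* For $x\ge1$, let $x^+$ maximize $f$ on $\{x,\dots,n\}$, and let $0^+=0$. The common action set consists of $a_1,\dots,a_n$, $o_1,\dots,o_n$ and $b_1,\dots,b_m$. There are two kinds of resource.

- For each $x$, each $x^+$-subset $P$ of $N$, and each $l\in N$, create a *class-$x$* resource. It belongs to $o_l$ and to $a_i$ for $i\in P$. The class-$x$ resources share total value $\theta_x$ equally.
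- For each $(J-1)$-subset $Q$ of $\{1,\dots,m\}$ and each $l\in N$, create a *blocked* resource. It belongs to $o_l$ and to $b_k$ for $k\in Q$. The blocked resources share total value $\eta$ equally.

Let working agent $i$ play $a_i$ and let stubborn agent $k$ hold $b_k$. The joint action $(o_l)$ covers everything, so the welfare ratio is as stated. Agent $i$ earns $\frac1n\sum_x\theta_xx^+f(x^+)\ge S/n$. We check its three kinds of deviation.

An action $a_{i'}$ has the same value in each class as $a_i$. After a move to $a_{i'}$, each of its class-$x$ resources has count $x^+$, or count $x^++1\le n$. By the choice of $x^+$, the move is not profitable.

After a move to $o_l$, class $x$ pays

$$\frac{\theta_x}n\Big[\frac{x^+}nf(x^+)+\Big(1-\frac{x^+}n\Big)f(x^++1)\Big].$$

If $x^+=x$, this bracket is at most the one in (C1) because $f\le\varphi_n$. If $x^+>x$, it is at most $\varphi_n(x+1)$, which gives the same conclusion. The blocked resources pay $\eta f(J)/n$. By (C1), the total is at most $S/n$.

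A move to $b_k$ pays $\eta(J-1)f(J)/m$, which is at most $S/n$ by (C2). □

*Proof of Theorem 3* The case $n=1$ is trivial, so let $n\ge2$. Put $\tau=m/n$, $s=s(\tau)$ and $J=\min\{n,m+1\}$. Let $\beta=s+1/n$ if $1\le m<n$, and let $\beta=s$ otherwise.

Let $\pi$ be the binomial law $\mathrm{Bin}(n,\beta/n)$, and let $G=\mathbb E\,\varphi_n(1+\mathrm{Bin}(n-1,\beta/n))$. The weights $\theta=\pi$ contribute $\beta G$ to $S$. They contribute $\frac\beta nG+(1-\frac\beta n)G=G$ to the right side of (C1). Since $|u^n-v^n|\le n|u-v|$ on $[0,1]$,

$$1-\pi_0\le1-e^{-s}+n\Big(e^{-s/n}-1+\frac\beta n\Big)\le\rho(\tau)+\frac3{2n}. \tag{C3}$$

If $m=0$, then $\beta=1$, and Lemma 2 with $\theta=\pi$ and $\eta=0$ finishes the proof. Suppose $m\ge1$, so that $J\ge2$. If $\varphi_n(J)=0$, then $\theta=0$ and $\eta=1$ give ratio zero. Otherwise, set

$$\eta=\frac{\tau G}{(J-1)\varphi_n(J)},\qquad h=\eta\Big(\frac{1-\beta}\tau+\frac1{J-1}\Big),\qquad\theta_x=\pi_x+h\,\mathbf 1_{x=J}.$$

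By (4), $h/\eta=e^s-1$ when $m<n$, and $h/\eta=e^s-1+\frac1{n-1}$ when $m\ge n$. In both cases $h>0$ and

$$\frac h{h+\eta}\le\rho(\tau)+\frac1n. \tag{C4}$$

The left side of (C1) exceeds its right side by at least

$$(\beta-1)G+h(J-1)\varphi_n(J)-\eta\,\varphi_n(J)=0 .$$

So (C1) holds, and in particular $S\ge G$. The definition of $\eta$ then gives (C2). The ratio in Lemma 2 is a weighted average of the left sides of (C3) and (C4), which proves the upper bound. Theorem 1 supplies the lower bound. □

*Proof of Proposition 1* Let every agent choose one of $K$ resources of value one. As the population grows, the expected optimum tends to $K$.

Suppose that $f(L)\ge f(L+1)$ for infinitely many $L$. For such an $L$, take $KL$ agents and put exactly $L$ on each resource, packing the working agents into as few resources as possible. This is an equilibrium, and its expected welfare is at most $(1-p)K+1$.

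Otherwise $f$ is eventually increasing. Spread the stubborn agents as evenly as possible and put all working agents on one resource. This has welfare at most one, and it is an equilibrium with probability tending to one. In the remaining event choose any equilibrium, which exists because (2) defines a congestion game.

In both cases, let the population and then $K$ tend to infinity. □

## Appendix D: Proof of Theorem 4

The assumptions give $1/2<c<1$ and $\sigma\le s<1$. Define

$$H_J(\nu)=\nu\sum_{j=1}^J\frac{\sigma^j}{j!}+c\,\sigma^J\sum_{j>J}\frac1{j!},\qquad H_\infty(\nu)=\nu(e^\sigma-1).$$

By (5), $\nu(c)$ is the least $\nu$ such that $H_J(\nu)\ge1$ for all $1\le J\le\infty$. Also $H_0=c(e-1)\ge1$.

*Part 1: Upper Bound.* Let $f$ have nominal guarantee at least $1/(1+c)$ and robust guarantee $1/(1+\nu)>0$. Then $f$ is not identically zero. Along a subsequence, $\varphi_n/\varphi_n(1)$ converges pointwise to a nonincreasing function $\varphi$ with $\varphi(1)=1$. We apply Lemma 2 for large $n$ in this subsequence, with $\theta_j=1$ for one index $j\ge1$ and all weights other than $\theta_j,\theta_0,\eta$ equal to zero. The resulting ratio is $1/(1+\theta_0+\eta)$.

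First take $m=\eta=0$. Any $0\le\theta_0<j\varphi(j)-\varphi(j+1)$ satisfies (C1) for large $n$. Hence

$$j\varphi(j)\le c+\varphi(j+1)\qquad\text{for all }j\ge1. \tag{D1}$$

It follows that $(J-1)\varphi(J)\le c$ for every $J$. In particular, $\varphi(J)\to0$ and $\varphi(2)<1$.

Now take $m=\lfloor\tau n\rfloor$. If $\varphi(j)>0$, then $j\varphi(j)>\varphi(j+1)$. For small $\epsilon>0$, set

$$\theta_0=j\varphi(j)-\varphi(j+1)-\epsilon,\qquad\eta=\frac{\tau j\varphi(j)}c-\epsilon,$$

and fix $J$ with $\eta\varphi(J)<\epsilon$. Conditions (C1) and (C2) hold strictly in the limit, and so they hold for large $n$. Thus $\nu\ge\theta_0+\eta$. Since $1+\tau/c=1/\sigma$, letting $\epsilon\to0$ gives

$$j\varphi(j)\le\sigma\big(\nu+\varphi(j+1)\big). \tag{D2}$$

This inequality is trivial when $\varphi(j)=0$.

Apply (D2) for $j\le J$ and (D1) for $j>J$. Because $\varphi$ is bounded, this gives $1=\varphi(1)\le H_J(\nu)$ for every $J$. Therefore $\nu\ge\nu(c)$.

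*Part 2: The Rule.* Let $\nu=\nu(c)$ and $\Psi(u)=\min\{c+u,\sigma(\nu+u)\}$. This function is increasing and 1-Lipschitz. Set $f^{(K)}(j)=0$ for $j\ge K$, and $f^{(K)}(j)=\Psi(f^{(K)}(j+1))/j$ for $j<K$. Backward induction shows that $f^{(K)}(j)$ is nonincreasing in $j$, nondecreasing in $K$, and at most $c\,(j-1)!\sum_{k\ge j}1/k!$. Its limit $f$ is therefore a nonincreasing solution of (6) with $f(2)\le c(e-2)<1$.

The second branch of $\Psi$ is the smaller one exactly when $u$ exceeds a threshold. Since $f$ is nonincreasing, (6) uses that branch on an initial segment $j\le J$, where $0\le J\le\infty$. Unrolling (6) gives $f(1)=H_J(\nu)\ge1$.

We claim that

$$f(j)\ge\psi(j):=\frac c{j-1+c}\qquad\text{for all }j\ge1. \tag{D3}$$

The case $j=1$ was just shown. For $j\ge2$ we have

$$j\psi(j)=c+(1-c)\psi(j),\qquad \psi(j)\le\min\{1,2\psi(j+1)\}.$$

As $c>1/2$, this gives $j\psi(j)\le c+\psi(j+1)$.

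Put $\kappa=\sigma/(e^\sigma-1)$. Then $\kappa\ge1-\sigma/2$. Moreover, $\kappa\ge c$ because $\sigma\le s$, and $\kappa\le\sigma\nu$ because $H_\infty(\nu)\ge1$. Hence

$$j\psi(j)\le\kappa+(1-\kappa)\psi(j)\le\sigma\nu+\sigma\psi(j+1).$$

Together, these bounds give $j\psi(j)\le\Psi(\psi(j+1))$. Consequently

$$\big(\psi(j)-f(j)\big)_+\le\frac1j\big(\psi(j+1)-f(j+1)\big)_+\qquad(j\ge2).$$

Iterating this inequality and using $\psi\le1$ proves (D3).

*Part 3: Lower Bound.* Consider an equilibrium of a game in $\mathcal G_f^\tau$. Write $x_r=|a|_r$, $d_r=|b|_r$, $z_r=|a^{\rm opt}|_r$ and $j_r=x_r+d_r$. The total utility is $T=\sum_rv_rx_rf(j_r)$. Since $f$ is nonincreasing, the deviations to $a_i^{\rm opt}$, and to $b_k$ with weights $\lambda_{ik}$, give

$$T\ge\sum_rv_rz_rf(j_r+1),\qquad\tau T\ge\sum_rv_rd_rf(j_r+1).$$

Thus $T/\sigma\ge\sum_rv_r(z_r+d_r/c)f(j_r+1)$. To conclude that $W(a^{\rm opt})\le(1+\nu)W(a)$, it suffices to check on each resource that

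$$\mathbf 1_{z\ge1}+\frac{xf(j)}\sigma-\Big(z+\frac dc\Big)f(j+1)\le(1+\nu)\,\mathbf 1_{x\ge1}. \tag{D4}$$

If $x=0$, this follows from (D3), which says that $(1+d/c)f(d+1)\ge1$. If $x\ge1$, then (6) gives $xf(j)/\sigma\le\nu+f(j+1)$. The left side of (D4) is then at most

$$\nu+\mathbf 1_{z\ge1}+(1-z)f(j+1)\le\nu+1,$$

because $f(j+1)\le f(2)<1$.

Without stubborn agents, the same calculation with $jf(j)\le c+f(j+1)$ gives $W(a^{\rm opt})\le(1+c)W(a)$. This proves the theorem.

*Part 4: Endpoints.* At $c=1/(e-1)$, the term $J=1$ of (5) equals $c+\tau/c$. Gairing's rule satisfies $jf_1(j)=c+f_1(j+1)\le1$, so it satisfies (D1) and (D2) with $\nu=c+\tau/c$. The unrolling in Part 1 then shows that $\nu(c)=c+\tau/c$.

At $c=s/(e^s-1)$ we have $\sigma=s$. Since $s^{J+1}\ge s^j$ for $j>J$,

$$H_J\Big(\frac1{e^s-1}\Big)\ge H_\infty\Big(\frac1{e^s-1}\Big)=1 .$$

So $\nu(c)=1/(e^s-1)$, and the robust guarantee is $\rho(\tau)$. For smaller $c$ we have $\sigma<s$, and $\nu(c)\ge1/(e^\sigma-1)$ is strictly larger. □
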